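# How far the steps of the KM projection method may vary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krasnoselski-Mann (KM) projection method for a variational inequality with a $c$-co-coercive mapping is known to converge for variable steps below $4c$, under suitable relaxation. We determine, up to an absolute constant, the intervals in which the steps may vary freely when the relaxation factors are sufficiently small and have a divergent sum. Every interval of length less than $4c$ is admissible, however far it lies from the origin. No interval of length $10^5c$ or more is admissible, however close to one the ratio of its endpoints is. The counterexamples are finite dimensional, with a compact constraint set and an affine strongly monotone mapping. An example in $R^3$ also excludes the interval $[2c,122c]$.

**Key words:** KM iteration, variational inequality, co-coercive mapping, variable step, gap function, counterexample

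## 1 Introduction and preliminary

Let $C\subset R^n$ be nonempty, closed and convex. Let $f$ be $c$-*co-coercive* on $C$, that is, $c>0$ and
$$\langle f(x)-f(y),x-y\rangle\ge c\|f(x)-f(y)\|^2,\quad \forall x,y\in C.$$
The variational inequality (VI) problem asks for $z\in C$ with
$$\langle f(z),y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
As an application of their generalized KM theorems, Yang and Zhao [12, section 3.2] treated the variable-step scheme
$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kP_C(x^k-\gamma_kf(x^k)).\tag{1.2}$$
There the factors $\alpha_k$ may tend to zero, subject to a divergent series condition. The steps $\gamma_k$ may move arbitrarily in $(0,2c)$, provided $\inf_k\gamma_k>0$. We ask which other intervals can replace $(0,2c)$.

**Definition 1.1** *Fix $c>0$. An interval $[a,b]\subset(0,+\infty)$ is admissible if, for every $n$ and every solvable problem (1.1) in $R^n$ with $f$ $c$-co-coercive, there is $\bar\alpha\in(0,1]$ such that (1.2) converges to a solution whenever*
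$$x^0\in C,\quad \gamma_k\in[a,b],\quad \alpha_k\in(0,\bar\alpha],\quad \sum_{k=0}^{+\infty}\alpha_k=+\infty.$$

The best earlier results that we know replace $2c$ by $4c$; see Latafat and Patrinos [7] and Giselsson [6], and Abbas and Attouch [1] for continuous time. When $f$ is a gradient, larger variable steps are possible because the objective function decreases (Salzo [10]). For a fixed step of any size, the regularized gap function of Fukushima [5] provides a substitute for the objective function; see also [9]. None of these results says whether freely varying large steps can do harm in the general case. Our main result answers this question.

**Theorem 1.1** *Let $c>0$ and $0<a\le b$.*

*(i) If $b-a<4c$, then $[a,b]$ is admissible.*

*(ii) If $b-a\ge10^5c$, then $[a,b]$ is not admissible. More precisely, there are a dimension $n\le3+2\log_2(2+a/c)$, a compact convex set $C\subset R^n$, an affine, strongly monotone, $c$-co-coercive mapping $f$, a nonempty relatively open set $U\subset C$ and a number $\bar\alpha>0$ with the following property. For every $x^0\in U$ and every $\{\alpha_k\}\subset(0,\bar\alpha]$ with $\sum_k\alpha_k=+\infty$, steps $\gamma_k\in[a,b]$ can be chosen so that $\{x^k\}$ has no limit and stays at a positive distance from the unique solution.*

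Thus the greatest admissible length is of order $c$, uniformly in the position of the interval. Part (ii) is the main contribution.

Switching between stable linear systems is a familiar cause of instability [8], and we use it to exclude $[2c,122c]$. However, we also show that the linear systems arising in this way cannot grow when $b-a\le4\sqrt{ac}$. Part (ii) therefore rests on a nonlinear construction, in which $C$ is the convex hull of a curve that oscillates on many scales. The curve is inspired by the snowflake embeddings of Assouad [2] and by Whitney's function that is not constant on an arc of critical points [11].

We use the following standard facts.

**Lemma 1.1** [3] *One has $y=P_Cp$ if and only if $y\in C$ and $\langle p-y,v-y\rangle\le0$ for all $v\in C$. If $d_C$ is the distance to $C$, then $\frac12d_C^2$ is convex with gradient $I-P_C$. For any $\gamma>0$, the solutions of (1.1) are the fixed points of $P_C(I-\gamma f)$.*

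Section 2 contains a convergence theorem, which gives part (i), and a general criterion for cycling. In section 3 we apply the criterion to prove part (ii), and then treat linear switching. Section 4 lists what remains open.

## 2 Convergence and cycling theorems

**Theorem 2.1** *Let $f$ be $c$-co-coercive on $C$, let (1.1) be solvable and let $x^0\in C$. Suppose that $\alpha_k\in(0,1]$, $\gamma_k\in(0,b]$ and*
$$b-\gamma_k+2\alpha_k\gamma_k\le4c\quad\text{for all }k,\qquad\sum_{k=0}^{+\infty}\alpha_k\gamma_k(2c-\alpha_k\gamma_k)=+\infty.\tag{2.1}$$
*Then the sequence (1.2) converges to a solution.*

**Proof.** All iterates lie in $C$. Set $G_\gamma(x)=(x-P_C(x-\gamma f(x)))/\gamma$. We use the gap function of [5] with the fixed parameter $b$, whatever the current step is:
$$g(x)=\max_{y\in C}\Big\{\langle f(x),x-y\rangle-\frac1{2b}\|x-y\|^2\Big\}=\frac b2\|f(x)\|^2-\frac1{2b}d_C^2(x-bf(x)).$$
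It is continuous and nonnegative on $C$, and it vanishes at solutions.

Fix $k$ and write $x=x^k$, $x^+=x^{k+1}$, $\gamma=\gamma_k$, $h=\alpha_k\gamma_k$ and $\ell=b-\gamma$. Put
$$G=G_\gamma(x),\quad D=G_b(x)-G,\quad\Delta=f(x^+)-f(x),\quad\theta=\langle f(x)-G,G\rangle.$$
Then $x^+=x-hG$. By Lemma 1.1, $G-f(x)$ is normal to $C$ at $y=x-\gamma G$. Since $x\in C$, this gives $\theta\ge0$. Likewise $G+D-f(x)$ is normal to $C$ at $x-b(G+D)$. Monotonicity of the normal cone yields
$$\ell\langle D,G\rangle\le-b\|D\|^2.\tag{2.2}$$
In particular $\|G_b(x)\|\le\|G\|$.

By the convexity of $d_C^2$,
$$g(x^+)-g(x)\le b\langle G+D,\Delta\rangle+\frac b2\|\Delta\|^2+h\langle D,G\rangle-h\theta.$$
Co-coercivity gives $\langle G,\Delta\rangle\le-\frac ch\|\Delta\|^2$, and (2.1) gives $\frac ch-\frac12\ge\frac\ell{4h}$. If $\ell>0$, we obtain from (2.2)
$$g(x^+)-g(x)\le-b\Big(\frac\ell{4h}\|\Delta\|^2-\langle D,\Delta\rangle+\frac h\ell\|D\|^2\Big)-h\theta\le-h\theta.\tag{2.3}$$
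If $\ell=0$, then $D=0$ and again $g(x^+)-g(x)\le-h\theta$.

Let $z$ be a solution and $u=f(x)-f(z)$. Then
$$\langle G,x-z\rangle=\langle f(x),x-z\rangle+\langle G-f(x),y-z\rangle-\gamma\theta\ge c\|u\|^2-\gamma\theta,$$
$$\|u\|^2\ge2\langle u,G\rangle-\|G\|^2\ge\|G\|^2-2\langle f(z),G\rangle.$$
Define
$$V_z(x)=\frac12\|x-z\|^2+2c\langle f(z),x-z\rangle+bg(x),$$
so that $V_z(x)\ge\frac12\|x-z\|^2$ on $C$. The last two inequalities, together with (2.3) and $\gamma\le b$, show that
$$V_z(x^+)\le V_z(x)-\frac h2(2c-h)\|G\|^2.$$
Here $h\le2c$ by (2.1). Hence $\{x^k\}$ is bounded, and the series condition gives $\liminf_k\|G_b(x^k)\|=0$. So some cluster point $z$ is a solution. For this $z$ the nonincreasing sequence $V_z(x^k)$ has a subsequence tending to zero. Therefore $x^k\to z$. □

**Remark.** Theorem 1.1(i) follows with $\bar\alpha=\min\{1,(4c-b+a)/(4b)\}$. Indeed, the first condition in (2.1) then holds, and $\alpha_k\gamma_k(2c-\alpha_k\gamma_k)\ge ac\,\alpha_k$.

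The next theorem produces, from one closed curve, nonconvergent iterations for all small relaxation factors. The curve need not be stable, because small corrections of the steps keep the iterates near it. This part of the argument is the linear test of control theory [4, chapter 3].

**Theorem 2.2** *Let $f:R^n\to R^n$ be affine and $0<a<b$. Let $x(t)\in R^n$ and $\gamma(t)\in(a,b)$ be real analytic and $T$-periodic, with $\dot x$ nowhere zero. Put $y=x+\dot x$ and $p=x-\gamma f(x)$. Assume that for some $\mu>0$*
$$\langle p(t)-y(t),y(t+s)-y(t)\rangle\le-\mu s^2,\qquad t\in R,\ |s|\le T/2.\tag{2.4}$$
*Let $C$ be the convex hull of $y(R)$. Then the curve $\Gamma=x(R)$ lies in $C$ and contains no solution of (1.1).*

*Moreover, for each $\eta>0$ there are $r,\bar\alpha>0$ with the following property. If $x^0\in C$, $\|x^0-x(0)\|\le r$, $\alpha_k\in(0,\bar\alpha]$ and $\sum_k\alpha_k=+\infty$, then for suitable $\gamma_k\in(a,b)$ all iterates (1.2) are within $\eta$ of $\Gamma$, and every point of $\Gamma$ is within $\eta$ of infinitely many iterates.*

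**Proof.** The set $C$ is compact, and $x(t)=\int_0^{+\infty}e^{-s}y(t-s)\,ds\in C$. By (2.4), $P_Cp(t)=y(t)$. So $x(t)$ solves
$$\dot x=P_C(x-\gamma f(x))-x.\tag{2.5}$$
Since $\dot x\ne0$, no point of $\Gamma$ solves (1.1).

*Step 1: $P_C$ is smooth near $p(t)$.* From (2.4),
$$\langle p-y,\dot y\rangle=0,\qquad\rho:=\|\dot y\|^2-\langle p-y,\ddot y\rangle\ge2\mu.$$
By the implicit function theorem, for $v$ near $p(t)$ the equation $\langle v-y(\vartheta),\dot y(\vartheta)\rangle=0$ has a smooth solution $\vartheta=\vartheta(v)$ near $t$. The vector $v-p(\vartheta)$ is small and orthogonal to $\dot y(\vartheta)$. Hence, for $|s|\le T/2$,
$$\langle v-y(\vartheta),y(\vartheta+s)-y(\vartheta)\rangle\le\Big(-\mu+\frac12\|v-p(\vartheta)\|\max\|\ddot y\|\Big)s^2\le0.$$
Thus $P_Cv=y(\vartheta(v))$, and the derivative of $P_C$ at $p(t)$ is $\dot y\dot y^{\top}/\rho$.

*Step 2: the linearized equation is controllable.* Let $L$ be the span of the vectors $\dot y(t)$. The affine hull of $C$ is $x(0)+L$, and it is invariant under (2.5). Linearizing there, with a variation $\sigma(t)$ of $\gamma(t)$, gives
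$$\dot\xi=-\xi+\big(\langle l(t),\xi\rangle+\kappa(t)\sigma(t)\big)\dot y(t),\qquad\xi\in L,\tag{2.6}$$
where $l(t)\in L$ is smooth and $\kappa=-\langle f(x),\dot y\rangle/\rho$. The identity $\langle p-y,\dot y\rangle=0$ means that
$$\gamma\rho\kappa=\langle\dot x,\dot y\rangle=\|\dot x\|^2+\frac12\frac d{dt}\|\dot x\|^2.$$
This function is analytic and has positive mean. So $\kappa$ has finitely many zeros in $[0,T]$.

Suppose that $\psi_T\in L$ is orthogonal to every value $\xi(T)$ obtained from $\xi(0)=0$ with a smooth $\sigma$. Solve $\dot\psi=\psi-\langle\dot y,\psi\rangle l$ with $\psi(T)=\psi_T$. Then
$$0=\langle\psi_T,\xi(T)\rangle=\int_0^T\kappa\sigma\langle\dot y,\psi\rangle\,dt$$
for all $\sigma$, so $\langle\dot y,\psi\rangle\equiv0$. Consequently $\psi(t)=e^{t-T}\psi_T$. Thus $\psi_T$ is orthogonal to every $\dot y(t)$, and $\psi_T=0$.

It follows that every point of $L$ can be reached at time $T$. We can therefore choose smooth functions $\sigma_v$, depending linearly on $v\in L$, that steer (2.6) from $\xi(0)=v$ to $\xi(T)=0$.

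*Step 3: choice of the steps.* Let $x_v$ solve (2.5) with initial point $x(0)+v$ and step function $\gamma+\sigma_v$. By smooth dependence on $v$,
$$\max_{[0,T]}\|x_v-x\|=O(\|v\|),\qquad\|x_v(T)-x(0)\|=o(\|v\|).$$
Choose $r$ so that, for $\|v\|\le r$, these quantities are at most $\eta/2$ and $r/2$ respectively, and $\gamma+\sigma_v$ takes its values in $(a,b)$.

Put $v=x^0-x(0)$ and $t_k=\sum_{i<k}\alpha_i$. As long as $t_k<T$, take $\gamma_k=(\gamma+\sigma_v)(t_k)$. Then (1.2) is Euler's method for $x_v$. The right side of (2.5) is Lipschitz on bounded sets, and the step functions are uniformly Lipschitz. So the error is $O(\bar\alpha)$, uniformly in $\|v\|\le r$ and in the mesh.

For small $\bar\alpha$, these iterates stay within $\eta$ of $\Gamma$ and pass within $\eta$ of each of its points. At the first $k$ with $t_k\ge T$ we also have $x^k\in C$ and $\|x^k-x(0)\|\le r$. We restart the procedure from that iterate and repeat it indefinitely. □

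## 3 Applications to intervals of steps

### 3.1 Long intervals are never admissible

We prove Theorem 1.1(ii) by constructing data for Theorem 2.2 in which $\gamma(t)$ is close to $1$, and then rescaling. The difficulty is that the oscillation of $\gamma$ must be bounded by a fixed multiple of the co-coercivity modulus, while both tend to zero.

Fix an integer $J\ge0$ and set
$$\omega_j=2^j\ (0\le j\le J),\qquad\Omega=2^J,\qquad\delta=\frac1{8\Omega},\qquad\nu=\frac1{96},$$
$$r_0=1,\quad B_0=2\delta,\qquad r_j=\sqrt{\delta/\omega_j},\quad B_j=1\quad(1\le j\le J).$$
Put $E_j=\varepsilon(1+B_j)^2\omega_j^2$, where $\varepsilon$ is chosen below. Summing geometric series, we find
$$S:=\sum_jr_j^2\in\Big[1,\frac{33}{32}\Big],\qquad S_B:=\sum_jr_j^2B_j\le3\delta,\qquad S_E:=\sum_jr_j^2E_j=\varepsilon\big(1+(1-2\delta)^2\big).$$
We determine $\varepsilon$ by the equation
$$\nu S_B+S_E=\frac{\delta S}{16}.\tag{3.1}$$
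Then $\delta/32\le S_E\le\delta S/16$, and so $\delta/64\le\varepsilon\le\delta/15$.

Identify $R^{2J+2}$ with $\mathbb C^{J+1}$, with inner product $\mathrm{Re}\sum_j\bar u_jv_j$. Let $F$ be the diagonal operator with entries
$$F_j=\nu^{-1}\big(E_j-i(1+B_j)\omega_j\big).$$
Since $\varepsilon(1+B_j)\omega_j\le1/60$, we have
$$\frac{\mathrm{Re}F_j}{|F_j|^2}=\frac{\nu\varepsilon}{1+\varepsilon^2(1+B_j)^2\omega_j^2}\ge\frac\delta{6200}.\tag{3.2}$$
Hence $F$ is strongly monotone and $\delta/6200$-co-coercive.

For a real parameter $q$ near $1$, define the following $2\pi$-periodic functions of $\tau$, with primes denoting derivatives in $\tau$:
$$X_j=\frac{r_je^{i\omega_j\tau}}{i\omega_j},\qquad\beta=1+\delta\sin\Omega\tau,\qquad m=q\delta\cos\Omega\tau,$$
$$Y=\nu X+\beta X',\qquad W_q=-F(\nu X)-(1+m)X'.$$
In the final example $\nu X$ will give the orbit, $Y$ the projected point, $W_q$ the normal direction and $\beta/(1+m)$ the step.

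The $j$th component of $W_q$ is $(B_j-m)X_j'-E_jX_j$. Therefore
$$\langle W_q(\tau),Y(\tau+s)\rangle=\sum_jr_j^2\Big(P_j\cos\omega_js+Q_j\frac{\sin\omega_js}{\omega_j}\Big),\tag{3.3}$$
where
$$P_j=(B_j-m(\tau))\beta(\tau+s)-\frac{\nu E_j}{\omega_j^2},\qquad Q_j=\nu(B_j-m(\tau))+\beta(\tau+s)E_j.$$
Differentiating at $s=0$ gives
$$\langle W_q,Y'\rangle=(S_B-mS)(\nu+\beta')+\beta S_E.\tag{3.4}$$
Since $\beta'=\frac18\cos\Omega\tau$, equation (3.1) shows that the mean of (3.4) is $(1-q)\delta S/16$. So there is a periodic function $\phi$ of mean zero with $\phi'=\langle W_1,Y'\rangle$.

**Lemma 3.1** *For all $\tau$ and all $|s|\le\pi$,*
$$\Psi(\tau,s):=\phi(\tau+s)-\phi(\tau)-\langle W_1(\tau),Y(\tau+s)-Y(\tau)\rangle\ge\frac{\delta s^2}{100\pi}.$$

**Proof.** Take $q=1$. By (3.3) and (3.4), $\Psi=\Psi_1+\Psi_2+\Psi_3$, where
$$\Psi_1=\sum_jr_j^2P_j(1-\cos\omega_js),\qquad\Psi_2=\sum_jr_j^2Q_j\Big(s-\frac{\sin\omega_js}{\omega_j}\Big),$$
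$$\Psi_3=\int_0^s\Big[S\big(m(\tau)-m(\tau+u)\big)\big(\nu+\beta'(\tau+u)\big)+S_E\big(\beta(\tau+u)-\beta(\tau+s)\big)\Big]du.$$
We compare each term with
$$\chi(s)=\int_0^{|s|}\min\{\Omega u,2\}\,du.$$
For $|s|\le\pi$ this satisfies $s^2/\pi\le\chi(s)\le\min\{\Omega s^2/2,\,2|s|\}$.

First we claim that
$$\sum_j\frac{1-\cos\omega_js}{\omega_j}\ge\frac{\chi(s)}\pi.\tag{3.5}$$
If $\Omega|s|\le\pi$, the term $j=J$ is at least $2\Omega s^2/\pi^2$. Otherwise $\omega_j|s|\in(\pi/2,\pi]$ for some $j$. That term is at least $2|s|/\pi$, because $1-\cos u\ge2u/\pi$ on $[\pi/2,\pi]$. This proves (3.5), which is the reason for including all the dyadic frequencies.

Next, $\nu E_j/\omega_j^2\le4\nu\varepsilon\le\delta/360$. Thus $P_0\ge\delta(1-\delta)-\delta/360\ge5\delta/6$. If $1\le j\le J$, then $\delta\le1/16$ and $P_j\ge(1-\delta)^2-\delta/360\ge5/6$. Hence $r_j^2P_j\ge5\delta/(6\omega_j)$ for every $j$, and (3.5) gives
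$$\Psi_1\ge\frac{5\delta}{6\pi}\chi(s).$$

Since $0\le1-\cos\omega_ju\le\min\{\Omega|u|,2\}$, we have
$$|\Psi_2|\le\big(\nu S_B+\nu\delta S+(1+\delta)S_E\big)\chi(s).$$
Over an interval of length $u$, the increments of $m$ and $\beta$ are at most $\delta\min\{\Omega u,2\}$ in absolute value. So
$$|\Psi_3|\le\big(\delta S(\nu+\tfrac18)+\delta S_E\big)\chi(s).$$
Using (3.1), $\delta\le1/8$ and $S\le33/32$, we get
$$|\Psi_2|+|\Psi_3|\le\delta S\Big(\frac1{16}+\frac1{48}+\frac18+\frac1{64}\Big)\chi(s)\le\frac\delta4\chi(s).$$
As $\frac5{6\pi}-\frac14>\frac1{100}$, the lemma follows. □

Lemma 3.1 is a subgradient inequality. We add one coordinate to turn it into the normal cone inequality (2.4).

**Lemma 3.2** *For each $J\ge0$ there are an affine, strongly monotone, $\delta/6200$-co-coercive mapping $f$ on $R^{2J+3}$ and real analytic periodic functions $x(t)$, $\gamma(t)$ with a common period, such that (2.4) holds, $\dot x$ is nowhere zero and $|\gamma(t)-1|<2\delta$.*

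**Proof.** Let $\mathcal C^k$ be the space of $2\pi$-periodic real $C^k$ functions, and let $\mathcal C_0^k$ consist of those with mean zero. Since $\nu>0$ and $\beta>0$, the equation
$$\nu\xi+\beta\xi'=\zeta$$
has a unique periodic solution $\xi$, and $\zeta\mapsto\xi$ is a bounded linear map from $\mathcal C^2$ to $\mathcal C^3$. For $(\zeta,q,\eta)\in\mathcal C_0^2\times R\times R$, consider the equation in $\mathcal C^1$
$$\Theta\zeta'-\langle W_q,Y'\rangle=0,\qquad\Theta:=1+\eta\big(\nu\xi+(1+m)\xi'\big).\tag{3.6}$$
Its left side is a smooth function of $(\zeta,q,\eta)$ and vanishes at $(\phi,1,0)$. At that point its derivative in $(\zeta,q)$ is
$$(\hat\zeta,\hat q)\mapsto\hat\zeta'-\hat q\,\partial_q\langle W_q,Y'\rangle.$$
This is an isomorphism onto $\mathcal C^1$, since $\partial_q\langle W_q,Y'\rangle$ has the nonzero mean $-\delta S/16$. By the implicit function theorem, (3.6) has solutions for small $\eta>0$, with $(\zeta,q)\to(\phi,1)$ in $\mathcal C^2\times R$ as $\eta\to0$. For small $\eta$ we have $\Theta>0$. Then (3.6) is a regular second order differential equation for $\xi$ with analytic data, so $\xi$ is analytic.

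Put $K=\eta^{-1/2}$. On $\mathbb C^{J+1}\times R$ define
$$f(v,v_*)=(Fv,\,K+v_*),\qquad x=\nu(X,\xi/K),\qquad\gamma=\frac\beta{1+m}.$$
By (3.2), $f$ has the stated properties. Change time by $d\tau/dt=\beta/\nu$. Then $\dot x=\beta(X',\xi'/K)\ne0$, and
$$y=x+\dot x=(Y,\zeta/K),\qquad p-y=-\gamma f(x)-\dot x=\gamma\,(W_q,-K\Theta).$$
In the parameter $\tau$, therefore,
$$\langle p(\tau)-y(\tau),y(\tau+s)-y(\tau)\rangle=-\gamma(\tau)\tilde\Psi(\tau,s),$$
where
$$\tilde\Psi(\tau,s)=\Theta(\tau)\big(\zeta(\tau+s)-\zeta(\tau)\big)-\langle W_q(\tau),Y(\tau+s)-Y(\tau)\rangle.$$

Both $\Psi$ and $\tilde\Psi$ vanish at $s=0$ together with their first derivatives in $s$; for $\tilde\Psi$ this is (3.6). Their second derivatives in $s$ differ by a quantity that tends to zero uniformly as $\eta\to0$. By Lemma 3.1, $\tilde\Psi\ge\delta s^2/(200\pi)$ for $|s|\le\pi$ once $\eta$ is small. The change of time is an analytic diffeomorphism of circles, so (2.4) follows.

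Finally, for $q=1$ we have $|\gamma-1|\le\sqrt2\,\delta/(1-\delta)<2\delta$. The strict bound persists for $q$ near $1$. □

**Proof of Theorem 1.1(ii).** Put $\lambda=a+5\cdot10^4c$. For $J=0$ we have $\lambda\delta\ge6250c$. Choose the largest $J$ with $\lambda\delta\ge6200c$. Then
$$\lambda\delta<12400c,\qquad2^J\le\frac\lambda{49600c}\le2+\frac ac.$$
In Lemma 3.2 replace $f$ by $f/\lambda$ and $\gamma$ by $\lambda\gamma$. This leaves (2.4) unchanged. The new mapping is $c$-co-coercive. The new steps differ from $\lambda$ by less than $24800c$, so they lie in $(a,b)$.

Take $C$ and $\Gamma$ from Theorem 2.2. By strong monotonicity, (1.1) has a unique solution $z$, and $z\notin\Gamma$. Apply Theorem 2.2 with
$$\eta<\min\{d_\Gamma(z),\tfrac12\mathrm{diam}\,\Gamma\},$$
and let $U=\{v\in C:\|v-x(0)\|<r\}$. The resulting iterates have no limit and stay away from $z$. □

**Remark.** The same problem serves for every $\{\alpha_k\}\subset(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$, if the starting point may be chosen in $R^n$. Indeed, since $C$ is compact, Brouwer's theorem shows that each map $x^k\mapsto x^{k+1}$ is onto $R^n$. So we can arrange that $x^{k_0}\in U$ at an index $k_0$ from which $\alpha_k\le\bar\alpha$.

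### 3.2 What linear switching gives

For intervals that start near the origin, a simpler example gives a much smaller constant.

**Proposition 3.1** *The interval $[2c,122c]$ is not admissible. Convergence to the solution fails for a problem in $R^3$ with affine $f$ and steps $\gamma_k\in\{2c,122c\}$.*

**Proof.** By scaling we may take $c=1$. Write $x=(\xi,x_3)\in R^2\times R$ and let
$$F=\frac1{122}\begin{pmatrix}1&11\\-11&1\end{pmatrix},\qquad H=\frac1{122}\begin{pmatrix}3&0\\0&0\end{pmatrix},$$
$$f(x)=(F\xi,1),\qquad C=\{x:x_3\ge\tfrac12\langle H\xi,\xi\rangle\}.$$
Since $\langle F\xi,\xi\rangle=\|F\xi\|^2$, the mapping $f$ is 1-co-coercive. The origin solves (1.1), and testing with $y=0$ shows that it is the only solution.

Let $y^k=P_C(x^k-\gamma_kf(x^k))$. The multiplier of this projection is $\lambda_k=y_3^k-x_3^k+\gamma_k\ge0$, and
$$\xi^{k+1}=\xi^k+\alpha_k\big[(I+\lambda_kH)^{-1}(I-\gamma_kF)-I\big]\xi^k.\tag{3.7}$$
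For $\gamma_k\in\{2,122\}$ the matrix in brackets has norm at most $12$. Hence, if $\xi^0\ne0$ and $\bar\alpha<1/12$, no $\xi^k$ vanishes. With $\lambda_k$ replaced by $\gamma_k$, (3.7) is Euler's method for
$$\dot\xi=-\gamma(I+\gamma H)^{-1}(H+F)\xi.\tag{3.8}$$

For $\gamma=2$ and $\gamma=122$, the matrix in (3.8) is a negative multiple of
$$M_j=\begin{pmatrix}4d_j&11d_j\\-11&1\end{pmatrix},\qquad d_1=\frac{61}{64},\quad d_2=\frac14,$$
respectively. The eigenvalues of $M_j$ are $\mu_j\pm i\omega_j$, where $\mu_1=77/32$, $10.6<\omega_1<10.7$, $\mu_2=1$ and $\omega_2=11/2$. The matrices $K_j=(M_j-\mu_jI)/\omega_j$ satisfy $K_j^2=-I$ and $\det K_j=1$. A quarter turn of the $j$th system is thus
$$U_j=-e^{-\pi\mu_j/(2\omega_j)}K_j.$$
We have $|\mathrm{tr}(K_1K_2)|=(22d_1+11/2)/\omega_1>2.47$, so $K_1K_2$ has a real eigenvalue of modulus greater than $1.95$. Also
$$\frac\pi2\Big(\frac{\mu_1}{\omega_1}+\frac{\mu_2}{\omega_2}\Big)<0.65<\ln1.95.$$
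Therefore $U_1U_2$ has a real eigenvalue of modulus greater than one.

Let $l$ be a corresponding left eigenvector. As $U_2$ has no real eigenvector, $\langle l,\xi\rangle$ and $\langle l,U_2\xi\rangle$ do not both vanish for $\xi\ne0$. So for a sufficiently large integer $N$,
$$\max\{\|(U_1U_2)^N\xi\|,\|(U_1U_2)^NU_2\xi\|\}\ge3\|\xi\|,\quad\forall\xi\in R^2.$$
These two products come from two piecewise constant step functions of finite duration.

Run (1.2) in successive rounds. In each round, sample at the times given by the partial sums of the $\alpha_k$ a step function that at least triples the norm of the current $\xi$ under (3.8). The transition matrix of (3.7) over a round differs from that of (3.8) by $O(\bar\alpha+\max|\lambda_k-\gamma_k|)$. If $x^k\to0$, then $y^k\to0$ and $\lambda_k-\gamma_k\to0$. For small $\bar\alpha$, every late round would then at least double the positive number $\|\xi^k\|$. This is a contradiction. □

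No system of the form (3.8), in any dimension, could give Theorem 1.1(ii) for large $a/c$.

**Proposition 3.2** *Let $H$ be symmetric positive semidefinite, let $F$ be a $c$-co-coercive matrix, and let $H+F$ be invertible. If $0<a\le b\le a+4\sqrt{ac}$, then every solution of (3.8) with measurable $\gamma(t)\in[a,b]$ is bounded for $t\ge0$.*

**Proof.** Put $p=(H+F)\xi$, $G=(I+\gamma H)^{-1}p$ and $V=\frac12\langle p,(I+aH)^{-1}p\rangle$. Then $\dot p=-\gamma(H+F)G$ and
$$(I+aH)^{-1}p=G+D,\qquad D=(\gamma-a)H(I+aH)^{-1}G.$$
We have $\langle D,HG\rangle\ge0$. Since $s/(1+as)^2\le1/(4a)$ for $s\ge0$,
$$\|D\|^2\le\frac{(b-a)^2}{4a}\langle HG,G\rangle\le4c\langle HG,G\rangle.$$
Hence, almost everywhere,
$$\dot V/\gamma=-\langle G+D,HG+FG\rangle\le-\langle HG,G\rangle-c\|FG\|^2+\|D\|\|FG\|\le0.$$
As $V$ is a positive definite quadratic form in $\xi$, the claim follows. □

## 4 Further discussions

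Let $L(a)$ be the supremum of the lengths of admissible intervals with left endpoint $a$. We have shown that
$$4c\le L(a)\le10^5c\qquad\text{for every }a>0,$$
and that $L(2c)\le120c$. So the interval of [12] may be moved arbitrarily far to the right at the price of smaller relaxation factors, but its length can be increased by at most a constant factor.

We have not determined the best constants, and $10^5$ comes from rough estimates. We also do not know whether the dimension in Theorem 1.1(ii) has to grow with $a/c$. The bad steps in our examples depend on $x^0$ and on $\{\alpha_k\}$, so a particular step rule may still converge on a longer interval. Finally, the mappings in the examples are not gradients. They place no restriction on the CQ algorithm for the split feasibility problem, to which the results for gradients [10] apply.
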